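\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prte}[thrm]{Proposition}
\newtheorem{lemma}[thrm]{Lemma}
\newtheorem{cor}[thrm]{Corollary}

\def\X{\mathbf{X}}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\C{\mathcal{C}}
\def\G{\mathcal{G}}
\newcommand{\crit}{\mathrm{Crit}}
\newcommand{\Bh}{\mathrm{Bh}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\gain}{\mathrm{gain}}

\title{Graph selection beyond the degree barrier\\ in very high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual guarantees for recovering a Gaussian graphical model on $p$ nodes ask
for a sample size at least of the order of the maximal degree times $\log p$.
We consider models whose non-zero partial correlations are at least
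$\kappa\leq1/2$ in absolute value and whose standardized precision matrix has
largest eigenvalue at most $\lambda$, with $\lambda\geq4$. The smallest
eigenvalue is unrestricted, and the degree can be of order $\lambda/\kappa^2$.
We prove that the graph can be recovered from
$$L\Big(\frac1{\kappa^2}+\frac{\lambda}{\kappa\log\lambda}\Big)\log p+(\lambda/\kappa)^L$$
observations, where $L$ is a universal constant. When
$\log p\geq(\lambda/\kappa)^L$, this is the minimax sample size up to a
universal factor. In that regime, the class with $\lambda=1/\kappa$ contains
graphs of degree $D\asymp\kappa^{-3}$ and needs only of order $D^{2/3}\log p$
observations. This gain disappears if the signal condition is assumed only at
the node whose neighborhood is sought. The procedure takes $\kappa$ and
$\lambda$ as inputs and is not computationally efficient.
\end{abstract}

\section{Introduction}

Gene regulation networks are usually inferred from far fewer experiments than
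there are genes, and some of these genes interact with many others. It is
therefore important to know how connected a network can be before it becomes
impossible to recover. We study this question for Gaussian graphical models.

We observe $n$ independent copies of a centered Gaussian vector
$(X_1,\ldots,X_p)$ with non-singular covariance $\Sigma$. Let
$\Omega=\Sigma^{-1}$, and let $\bar\Omega$ be the standardized precision matrix,
with entries $\Omega_{ab}/\sqrt{\Omega_{aa}\Omega_{bb}}$. For $a\neq b$, the
partial correlation of $X_a$ and $X_b$ given the other variables is
$-\bar\Omega_{ab}$. The graph $G_\Omega$ has an edge $ab$ when this quantity is
non-zero, and we call $|\bar\Omega_{ab}|$ the strength of the edge. The goal is
to recover $G_\Omega$ exactly when all the edges have strength at least $\kappa$.

Let $D$ be the maximal degree. A first group of results deals with $\ell^1$
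methods \cite{MB06,RWRY11,RSZZ15}, under incoherence conditions or two-sided
bounds on the spectrum of $\Sigma$. A second group avoids such conditions.
Giraud, Huet and Verzelen \cite{GHV} prove that their procedure GGMselect finds
the true graph in any data-driven family of sparse graphs containing it, when
$n$ is somewhat larger than $D\kappa^{-2}\log p$ and the conditional variances
are comparable. Misra, Vuffray and Lokhov \cite{MVL20} show that a sample size of
order $D\kappa^{-2}\log p$ is enough for every covariance. Kelner, Koehler, Meka
and Moitra \cite{KKMM20} obtain $\kappa^{-2}\log p$ for attractive models, in
which $D\leq\kappa^{-2}$. All these results need $n$ at least of order $D\log p$.

A third group of results gives lower bounds. Wang, Wainwright and Ramchandran
\cite{WWR10} prove that a sample size of order
\begin{equation}\label{wwr}
\frac{\log p}{\kappa^2}+\frac{D\log(p/D)}{\log(2+D\kappa)}
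\end{equation}
is necessary over all the graphs of degree $D$. The gap with the upper bounds is
discussed in \cite{KKMM20,SWMM26}. Verzelen \cite{V12} shows that regression on
$D$ unknown variables among $p$ deteriorates abruptly once $D\log p$ exceeds $n$.
From this, the authors of \cite{GHV} conclude that a graph of degree larger than
$n/(2\log p)$ can hardly be estimated. We call this the degree barrier.

The last argument considers one regression at a time. The $p$ regressions of a
graphical model, however, come from a single positive definite matrix, and the
signal condition holds for all of them at once. We show that this can reduce the
sample size by a power of the degree. If the largest eigenvalue of $\bar\Omega$
is at most $\lambda$, and if $\log p$ exceeds a fixed power of $\lambda/\kappa$,
then the minimax sample size is of order
$$\Psi\log p,\qquad\text{where}\quad
\Psi=\Psi(\kappa,\lambda)=\frac1{\kappa^2}+\frac{\lambda}{\kappa\log\lambda}\,.$$
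No bound on the smallest eigenvalue is needed. In this range of $p$, we also
obtain the following.
\begin{itemize}
\item[(i)] When $\lambda\leq1/\kappa$, recovering the whole graph is no harder,
up to a constant factor, than locating a single edge. Yet the degree can be of
order $\lambda n/\log p$.
\item[(ii)] If only the edges at one given node are assumed to have strength at
least $\kappa$, then recovering the neighborhood of this node requires at least
of order $\lambda\log p/(\kappa^2\log\lambda)$ observations. This can be larger
than $\Psi\log p$ by a factor of order $1/\kappa$.
\item[(iii)] The bound (\ref{wwr}) is attained, for all $D$ and $\kappa$, on the
graphs of degree $D$ whose edges have strength between $\kappa$ and $2\kappa$.
\end{itemize}

These results have three limitations. Our upper bound holds for every $p$, but
it matches the lower bound only when $\lambda/\kappa$ is at most a small power of
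$\log p$. Our procedure is an exhaustive search. Finally, we do not determine the
minimax sample size of the class defined by $D$ and $\kappa$ alone.

The procedure is built from pairwise tests, following Le Cam and Birg\'e
\cite{B06}. Pairwise comparisons of neighborhoods appear in \cite{MVL20,GTA}. The
main work is to count the graphs which lie within a given divergence of the true
model. We show that such a graph is obtained from the true one by a few freely
chosen edges, the other changes being cheap to describe. Counting edges up to
short cycles is an idea from the theory of cost \cite{Ga00,E07}. We also use a
familiar principle of spectral graph theory, see e.g.\ \cite{JMTZ}: a graph with
many edges and no large negative eigenvalue has many triangles.

\medskip
Section~\ref{sec_proc} describes the procedure and Section~\ref{sec_res} states
the results. Section~\ref{sec_proofs} contains the proofs, with the lemmas proved
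last.

\medskip\noindent
\textit{Notations.} We set $\Gamma=\{1,\ldots,p\}$, with $p\geq2$, and we write
$\X$ for the $n\times p$ matrix of the observations. The Euclidean and operator
norms are denoted by $\|\cdot\|$, and $\|\cdot\|_n=\|\cdot\|/\sqrt n$ on $\R^n$.
The Frobenius norm and inner product are $\|\cdot\|_F$ and
$\langle\cdot,\cdot\rangle$, and $\preceq$ is the positive semidefinite order. For
$W\subset\Gamma$, we write $M_{WW}$ for a principal submatrix, $M_{\cdot W}$ for
the columns indexed by $W$, and $G[W]$ for an induced subgraph. The letter $L$
stands for a positive universal constant, whose value may change at each
occurrence.

\section{Estimation procedure}\label{sec_proc}

Throughout the paper, $0<\kappa\leq1/2$ and $\lambda\geq4$. We define
$$\C=\C_p(\kappa,\lambda)=\big\{\Omega\succ0:\ \|\bar\Omega\|\leq\lambda
\text{ and }|\bar\Omega_{ab}|\geq\kappa\text{ for every edge $ab$ of }G_\Omega\big\}.$$
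Since $\sum_b\bar\Omega_{ab}^2=(\bar\Omega^2)_{aa}\leq\lambda$, the graphs of this
class have degree at most
$$d=\lceil\lambda/\kappa^2\rceil,\qquad\text{and}\quad 16\leq d\leq(\lambda/\kappa)^2.$$
As in \cite{GHV}, we select a graph in a family $\widehat\G$, which may depend on
the data in any way. One may take the family of all graphs.

\subsection{Candidate matrices}

Set $\eta=e^{-8d}$. A matrix $\Omega'\in\C$ is a \emph{candidate} if
$G_{\Omega'}\in\widehat\G$ and if
\begin{equation}\label{filter}
\eta\,\|\Omega'^{-1/2}v\|\leq\|\X v\|_n\leq\eta^{-1}\|\Omega'^{-1/2}v\|
\end{equation}
for every $v\in\R^p$ with at most $d+1$ non-zero coordinates. The tolerance has
to be wide, because $n$ may be much smaller than $d\log p$.

\subsection{Selection procedure}

We draw an $n\times p$ matrix $\Xi$ of independent standard Gaussian variables,
independently of $\X$. Consider two matrices $\Omega',\Omega''\in\C$ with
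different graphs. Let $W$ be the set of the nodes whose neighborhoods differ in
the two graphs, and let $V$ be the diagonal matrix with entries
$\min(\Omega'_{bb},\Omega''_{bb})$, $b\in W$. We set
$$\crit(\Omega'|\Omega'')=\frac1n\Big\|\big(\X\Omega'_{\cdot W}+\Xi_{\cdot W}V^{1/2}\big)
(\Omega'_{WW}+V)^{-1/2}\Big\|_F^2-\log\det(\Omega'_{WW}+V).$$
Up to constants, this is the negative conditional log-likelihood of $X_W$, given
the other variables and a noisy copy of $X_W$. The noise removes the influence of
the small eigenvalues.

We say that $\Omega'$ \emph{beats} $\Omega''$ if
$\crit(\Omega'|\Omega'')<\crit(\Omega''|\Omega')$. A \emph{winner} is a candidate
which beats every candidate having a different graph. Two matrices cannot beat
each other, so all the winners have the same graph. This graph is our estimator
$\widehat G$. If there is no winner, $\widehat G$ is the empty graph.

\section{Theoretical results}\label{sec_res}

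We first give a non-asymptotic guarantee for $\widehat G$, and then lower bounds
which hold for all the estimators.

\subsection{Consistency of the selection procedure}

\begin{thrm}\label{th_up}
There exists a universal constant $L$ such that, if
\begin{equation}\label{cond_n}
n\geq L\Big(\frac1{\kappa^2}+\frac{\lambda}{\kappa\log\lambda}\Big)\log p+(\lambda/\kappa)^L,
\end{equation}
then for every $\Omega\in\C_p(\kappa,\lambda)$ and every data-driven family
$\widehat\G$,
$$\P\big[\widehat G=G_\Omega\big]\geq1-\frac1p-\P\big[G_\Omega\notin\widehat\G\big].$$
\end{thrm}

Let us discuss the assumptions. The class $\C$ is invariant under rescaling of the
variables, and it contains matrices with arbitrarily large condition number. The
bound $\|\bar\Omega\|\leq\lambda$ holds when the strengths at each node sum to at
most $\lambda-1$, but it allows much larger degrees than this.

For example, take $q=\lfloor1/(2\kappa^2)\rfloor$ disjoint cliques of
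$m=\lfloor\lambda\rfloor$ nodes, with $\bar\Omega_{ab}=1/2$ inside each clique.
Join a hub to all these nodes, with entries $\kappa$, and leave the other nodes
isolated. The Schur complement at the hub is $1-2q\kappa^2m/(m+1)>0$, so the
matrix is positive definite. Its norm is at most $1+(m+1)/2\leq\lambda$. It
therefore belongs to $\C$, and the hub has degree $qm\geq\lambda/(4\kappa^2)$. For
$\lambda=1/\kappa$ this degree $D$ is of order $\kappa^{-3}$, while the first term
of (\ref{cond_n}) is of order $D^{2/3}\log p$.

\subsection{Optimality of the sample size}

The \emph{minimax sample size} of a recovery problem over a class of matrices is
the smallest $n$ for which some estimator, possibly randomized, has error
probability at most $1/4$ throughout the class.

\begin{thrm}\label{th_low}
Assume that $p\geq(\lambda/\kappa)^4$.
\begin{enumerate}
\item The minimax sample size for recovering $G_\Omega$ over
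$\C_p(\kappa,\lambda)$ is at least $L^{-1}\Psi\log p$.
\item Consider the matrices $\Omega\succ0$ such that $\|\bar\Omega\|\leq\lambda$,
the graph $G_\Omega$ has degree at most $d$, and the edges at node $1$ have
strength at least $\kappa$. The minimax sample size for recovering the
neighborhood of node $1$ over this class is at least
$L^{-1}\lambda\log p/(\kappa^2\log\lambda)$.
\end{enumerate}
\end{thrm}

By Theorem~\ref{th_up} and the first part, the minimax sample size over $\C$ is of
order $\Psi\log p$ as soon as $\log p\geq(\lambda/\kappa)^L$. The second part shows
that the signal condition at the other nodes is essential. The lower bounds follow
from Fano's inequality, and the first part uses the planted cliques of
\cite{WWR10}. The new result is the upper bound.

\begin{cor}\label{cor_flat}
There exists a universal constant $L$ such that the following holds. Let $D\geq1$
be an integer and assume that $\log p\geq(D/\kappa)^L$. Consider the matrices
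$\Omega\succ0$ whose graph has degree at most $D$ and whose edges have strength in
$[\kappa,2\kappa]$. Up to universal factors, the minimax sample size for
recovering $G_\Omega$ over this class is
$$\Big(\frac1{\kappa^2}+\frac D{\log(2+D\kappa)}\Big)\log p\,.$$
\end{cor}

\section{Proofs}\label{sec_proofs}

For two positive definite matrices $A$ and $R$, let $\mu_i$ be the eigenvalues of
$R^{-1}A$. The Bhattacharyya divergence is
$$\Bh(A,R)=\frac12\log\det\frac{A+R}2-\frac14\log\det(AR)
=\frac12\sum_i\log\cosh\Big(\frac{\log\mu_i}2\Big).$$
It is invariant under a common congruence. The Hellinger affinity of
$\mathcal N(0,A)$ and $\mathcal N(0,R)$ is $e^{-\Bh(A,R)}$. Hence, by data
processing, $\Bh$ does not increase when we pass to principal submatrices, or when
we add the same positive semidefinite matrix to $A$ and $R$. Moreover, two Gaussian
laws with precision matrices $A$ and $R$ and arbitrary means have affinity at most
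$e^{-\Bh(A,R)}$.

\subsection{Proof of Theorem \ref{th_up}}

We show that, with probability at least $1-1/p$, the matrix $\Omega$ satisfies
(\ref{filter}) and beats every $\Omega'\in\C$ which satisfies (\ref{filter}) and
has another graph. This implies the theorem. The event is unchanged when the
variables are rescaled, so we assume that $\Omega$ has unit diagonal. We write
$G=G_\Omega$ and $|v|_\Sigma=\|\Sigma^{1/2}v\|$. The Cauchy--Schwarz inequality
gives $|v_b|\leq|v|_\Sigma$ for every $b$.

Let $\mathcal P$ be the deterministic set of the matrices $\Omega'\in\C$ such that
$G_{\Omega'}\neq G$ and, for every $b\in\Gamma$,
$$\eta^4\leq\Omega'_{bb}\leq\eta^{-4}\qquad\text{and}\qquad|\Omega'e_b|_\Sigma\leq\eta^{-4}.$$
To $\Omega'\in\mathcal P$ we associate the set $W$ and the matrix $V$ of the pair
$(\Omega,\Omega')$, the graph $U=G[W]\cup G_{\Omega'}[W]$, and the number
$$t=t(\Omega')=\Bh(\Omega'_{WW}+V,\ \Omega_{WW}+V).$$

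\begin{lemma}\label{lem_t}
The graph $U$ has at most $Lt/\kappa^2$ connected components, and $|W|\leq Ld^3t$.
In particular, $t\geq t_0$ for some $t_0=\kappa^2/L$.
\end{lemma}

The next proposition is the core of the proof. It is established in
Section~\ref{sec_count}.

\begin{prte}\label{prop_count}
For every $x>0$, the matrices $\Omega'\in\mathcal P$ with $t(\Omega')\leq x$ have at
most $\exp[x(L\Psi\log p+d^L)]$ different graphs.
\end{prte}

\subsubsection{Reduction to the set $\mathcal P$}

Let $\mathbb B$ be the event that $\Omega$ satisfies (\ref{filter}) and that every
column of $\Xi$ has $\|\cdot\|_n$-norm at most $1/\eta$. Let $Y$ be an $n\times k$
standard Gaussian matrix, with $k=\min(d+1,p)\leq n/2$. The diagonal entries of
$(Y^TY)^{-1}$ are inverses of $\chi^2_{n-k+1}$ variables, and
$\P(\chi^2_m\leq um)\leq(eu)^{m/2}$. Hence the smallest singular value of $Y$ is
below $\eta\sqrt n$ with probability at most $k(2ek\eta^2)^{n/4}$. The largest one
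exceeds $\sqrt n/\eta$ with probability at most
$\P(\chi^2_{nk}>n/\eta^2)\leq2^{nk/2}e^{-n/(4\eta^2)}$. The last bound also applies
to each column of $\Xi$. There are at most $p^k\leq e^{2dn}$ supports, so
(\ref{cond_n}) gives $\P(\mathbb B^c)\leq3e^{-n}\leq1/(2p)$.

Assume that $\mathbb B$ holds and that $\Omega'\in\C$ satisfies (\ref{filter}). We
apply (\ref{filter}) to both matrices with $v=\Omega'e_b$, and get
$$(\Omega'_{bb})^2\leq|\Omega'e_b|_\Sigma^2\leq\eta^{-4}\Omega'_{bb}.$$
Exchanging the roles of the two matrices gives $\Omega'_{bb}\geq\eta^4$. Thus
$\Omega'\in\mathcal P$ whenever $G_{\Omega'}\neq G$.

\subsubsection{Comparison with a fixed matrix}

Fix $\Omega'\in\mathcal P$. Let $X$ and $\xi$ be corresponding rows of $\X$ and
$\Xi$, and set $y=X_W-V^{-1/2}\xi_W$. Given $y$ and $X_{\Gamma\setminus W}$, the
vector $X_W$ is Gaussian with precision $\Omega_{WW}+V$. Its conditional density is
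$$(2\pi)^{-|W|/2}\det(\Omega_{WW}+V)^{1/2}\exp\big[-u^T(\Omega_{WW}+V)^{-1}u/2\big],$$
where $u=(\Omega X)_W+V(X_W-y)=(\Omega X)_W+V^{1/2}\xi_W$. The same formula holds
for the model $\Omega'$. Set
$\Delta(\Omega')=\crit(\Omega'|\Omega)-\crit(\Omega|\Omega')$. Then
$e^{-n\Delta(\Omega')/4}$ is the square root of the conditional likelihood ratio,
so its expectation is at most $e^{-nt}$. Markov's inequality yields
\begin{equation}\label{chernoff}
\P\big[\Delta(\Omega')\leq2t(\Omega')\big]\leq e^{-nt(\Omega')/2}.
\end{equation}

\subsubsection{Conclusion}

Let $\epsilon\in(0,1)$. We partition $\mathcal P$ into cells such that two matrices
of a cell have the same graph, and their columns of index $b$ are at
$|\cdot|_\Sigma$-distance at most $\epsilon$ for every $b\in W$. Given the graph,
each column lies in a ball of radius $\eta^{-4}$ and dimension at most $d+1$. Hence
$(L\eta^{-4}/\epsilon)^{(d+1)|W|}$ cells per graph are enough. We choose one
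representative in each cell.

The matrices $\Omega_{WW}+V$ and $\Omega'_{WW}+V$ have their eigenvalues above
$\eta^4$. Within a cell, they vary by at most $(d+2)\epsilon$ in operator norm. On
$\mathbb B$, the columns of $\X\Omega'_{\cdot W}+\Xi_{\cdot W}V^{1/2}$ have
$\|\cdot\|_n$-norm at most $2\eta^{-5}$ and vary by at most $2\sqrt\epsilon/\eta$.
The same is true with $\Omega$ in place of $\Omega'$. Consequently, $\Delta$ varies
by at most $\eta^{-L}\sqrt\epsilon\,|W|$ within a cell.

We take for $\epsilon$ a large enough universal power of $\eta$. By
Lemma~\ref{lem_t}, the variation of $\Delta$ is then smaller than the value of $t$ at
the representative, and there are at most $e^{Ld^2|W|}$ cells per graph. By
Lemma~\ref{lem_t} and Proposition~\ref{prop_count}, at most $e^{hx}$ representatives
satisfy $t\leq x$, where $h=L\Psi\log p+d^L$. Under (\ref{cond_n}) we have $n\geq8h$.
By (\ref{chernoff}), the probability that $\Delta\leq2t$ for some representative is
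at most
$$\sum_{i\geq1}e^{h(i+1)t_0-nit_0/2}\leq\sum_{i\geq1}e^{-nit_0/4}\leq\frac1{2p}\,.$$
Outside this event and on $\mathbb B$, we have $\Delta>0$ on the whole set
$\mathcal P$. \qed

\subsection{Proof of Proposition \ref{prop_count}}\label{sec_count}

Fix $\Omega'\in\mathcal P$. We build $U$ from $G[W]$ by adding edges of three kinds.
\emph{Seeds} are arbitrary, and each of them contributes a factor $p^2$ to the
count. The other edges either close a short cycle or are large entries of a matrix
which is already determined, and their cost does not depend on $p$. We will show that
$L\Psi t$ seeds are enough.

\subsubsection{Standardization}

Let $T$ be the diagonal matrix on $W$ whose entries are the integer powers of $2$
with $T_{bb}\leq(\Omega'_{bb})^{1/2}<2T_{bb}$. We round the entries of
$T^{-1}\Omega'_{WW}T^{-1}$ away from zero to multiples of $d^{-4}$, we add $4I$, and
we call the result $A$. We also set $R=T^{-1}\Omega_{WW}T^{-1}+4I$.

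The graph of $A$ is $G_{\Omega'}[W]$ and the graph of $R$ is $G[W]$. The rounding
error has operator norm at most $2d^{-3}$. Therefore
$$0\prec A\preceq6\lambda I,\qquad A_{bb}\leq8,\qquad
\kappa\leq|A_{bc}|\leq4\quad\text{on the edges of }G_{\Omega'}[W].$$
Since $T^{-1}VT^{-1}\preceq4I$, the divergence before rounding is at most $t$.
Rounding changes it by at most $Ld^{-3}|W|$, so $\Bh(A,R)\leq Lt$ by
Lemma~\ref{lem_t}. Now $\log\cosh(y/2)\geq\min(y^2,|y|)/L$. Hence, for every
$\gamma\geq2$, the eigenvalues $\mu_i$ of $R^{-1}A$ satisfy
\begin{equation}\label{spec}
\#\{i:\ \mu_i\notin[1/\gamma,\gamma]\}\leq\frac{Lt}{\log\gamma}\,,
\qquad\sum_{\mu_i\leq\gamma}(\mu_i-1)^2\leq L\gamma^2t.
\end{equation}

\subsubsection{Closed graphs and bundles}

By Jackson's theorem, $|y|$ is within $L/m$ of a polynomial of degree $m$ on
$[-1,1]$. We can thus fix a polynomial $P$ of degree at most $Ld$ such that
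$|y|+1\leq P(y)\leq|y|+2$ on $[-5d,5d]$. We set
$$\beta=11d,\qquad r_0=\beta\deg P,\qquad r=2r_0+1,\qquad s=3d^4r.$$

Consider a graph $K$ with $G[W]\subset K\subset U$, and let $\dist_K$ be its graph
distance. We say that $K$ is \emph{closed} if it contains every edge $bc$ of $U$ with
$\dist_K(b,c)\leq s$. To \emph{close} a graph is to add such edges, one at a time,
until none is left. The result is the smallest closed graph containing it.

Let $K$ be closed. An \emph{arc} is an ordered pair $(b,c)$ with $bc\in U\setminus K$.
Its \emph{tail} is $b$ and its \emph{head} is $c$. There are at most $d|W|$ arcs. Two
arcs are \emph{linked} if their tails are at distance at most $r$ in $K$, and so are
their heads. The classes of the equivalence relation generated by the links are
called \emph{bundles}. Reversing all the arcs of a bundle gives a bundle.

Let $K'\supset K$ be closed. Since $2r+1\leq s$, if $K'$ contains the edge of one arc
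of a bundle of $K$, then it contains all of them. So each bundle of $K$ is either
\emph{absorbed} by $K'$ or contained in one bundle of $K'$. To \emph{seed} a bundle
$E$ is to add one of its edges to $K$ and to close. We call the result $K+E$.

Let $A_K$ be the matrix which agrees with $A$ on the diagonal and on the edges of $K$,
and vanishes elsewhere. Let $A_E$ agree with $A$ on the arcs of $E$ and vanish
elsewhere, so that $A=A_K+\sum_EA_E$. We define
\begin{equation}\label{metric}
B=P(A_K)+\frac12B_-,\qquad Q=\frac1\beta\sum_{i=0}^{\beta-1}(I-B/\beta)^i.
\end{equation}
Here either $B_-=0$, or $(B_-,Q_-)$ is a pair previously obtained by (\ref{metric})
from a closed subgraph of $K$. Finally, we set
$$H_E=Q^{1/2}A_EQ^{1/2},\qquad w_E=\|H_E\|_F,\qquad H=\sum_EH_E.$$
The matrix $H$ is symmetric.

\begin{lemma}\label{lem_Q}
The following properties hold.
\begin{enumerate}
\item $Q_{bc}=0$ when $\dist_K(b,c)>r_0$. Moreover, $0\prec Q\preceq I$ and
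$\pm A_K\preceq Q^{-1}$. If $B_-\neq0$, then $Q\preceq4Q_-$.
\item The matrices $H_E$ are orthogonal to each other and to $Q^{1/2}A_KQ^{1/2}$. If
$B_-\neq0$, the same is true with $Q_-$ in place of $Q$.
\item $w_E\geq\kappa/40$ for every bundle $E$, and $-I\preceq H\preceq7\lambda I$.
\end{enumerate}
\end{lemma}

When $B_-\neq0$, we use the earlier matrix $Q_-$ to define
$$\Phi(K)=\sum_E\|Q_-^{1/2}A_EQ_-^{1/2}\|_F,\qquad\gain(E)=\Phi(K)-\Phi(K+E).$$
When bundles merge, their squared norms add up. Thus, for a fixed $Q_-$, the potential
$\Phi$ cannot increase when the closed graph $K$ grows. The next lemma says that $H$
has few triangles when no seed decreases $\Phi$ by much.

\begin{lemma}\label{lem_tri}
Assume that $B_-\neq0$, and that every bundle $E$ has at most $d^4$ arcs and satisfies
$\gain(E)\leq g/48$. Then $\tr(H^3)\leq g\|H\|_F^2$.
\end{lemma}

Given $g\geq1$, set $\gamma=8g^{1/4}$ and $\widetilde R=Q^{1/2}RQ^{1/2}$. Let $\Pi$ be
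the spectral projection of $\widetilde R$ on $(\gamma,\infty)$, and let
$\widehat R=\widetilde R(I-\Pi)$. The matrices
$$M_1=Q^{1/2}\Pi Q^{1/2}\qquad\text{and}\qquad M_2=\gamma^{-1}Q^{1/2}\widehat RQ^{1/2}$$
have operator norm at most one. A pair $(b,c)$ is \emph{flagged} if the corresponding
entry of $M_1$ or of $M_2$ exceeds $d^{-5}$ in absolute value. For each $b$, at most
$2d^{10}$ pairs $(b,c)$ are flagged.

\begin{lemma}\label{lem_key}
Let $1\leq g\leq14\lambda$. Assume that $\tr(H^3)\leq g\|H\|_F^2$ and that at most
$d^{-4}|W|$ arcs are flagged. Then
$$\|H\|_F^2\leq Lt\,\frac{g^2}{\log(2g)}\,.$$
\end{lemma}

\subsubsection{Bound on the number of seeds}

Let $j_0$ be the smallest integer with $2^{j_0}\geq7\lambda$. We start from $K=G[W]$
and go through the phases $j=j_0,j_0-1,\ldots,0$. In phase $j_0$ we take $B_-=0$. In
phase $j<j_0$, the pair $(B_-,Q_-)$ is the last pair $(B,Q)$ computed in phase $j+1$.
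Each phase consists of one or more rounds.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
{\bf One round of phase $j$, with $g=2^j$}
\begin{enumerate}
\item Close $K$. If $j<j_0$, then as long as some bundle has more than $d^4$ arcs or a
gain larger than $g/48$, seed such a bundle.
\item Compute $B$ and $Q$ by (\ref{metric}). If more than $d^{-4}|W|$ arcs are
flagged, add the corresponding edges to $K$ and start a new round. Otherwise, end the
phase.
\end{enumerate}
\end{minipage}}
\end{center}
After phase $0$, a final round seeds the remaining bundles until $K=U$. There are at
most $d|W|$ arcs at the start. So step 2 adds edges at most $d^5$ times, and the total
number of rounds is at most $d^L$. For the same reason, at most $d^{-3}|W|\leq Lt$
bundles are seeded because of their size.

At the end of phase $j$ we have $\tr(H^3)\leq2^j\|H\|_F^2$. This follows from
$H\preceq7\lambda I$ if $j=j_0$, and from Lemma~\ref{lem_tri} otherwise.
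Lemma~\ref{lem_key} then gives
\begin{equation}\label{endphase}
\sum_Ew_E^2\leq Lt\,\frac{4^j}{j+1}\,.
\end{equation}
Since $w_E\geq\kappa/40$, phase $j<j_0$ starts with $\Phi\leq Lt4^j/(\kappa(j+1))$.
Each bundle seeded because of its gain decreases $\Phi$ by more than $2^j/48$. The
number of these seeds is therefore at most
$$\sum_{j<j_0}\frac{Lt\,2^j}{\kappa(j+1)}\leq\frac{Lt\lambda}{\kappa\log\lambda}\,.$$
Finally, (\ref{endphase}) with $j=0$ shows that at most $Lt/\kappa^2$ bundles are left
for the final round. Altogether we have used at most $L\Psi t$ seeds.

\subsubsection{Conclusion}

Assume that $t\leq x$, so that $|W|\leq Ld^3x$. We describe $G_{\Omega'}$ by a code
which can be read with the knowledge of $\Omega$ only.

We first describe $W$. The matrices $R$ and $Q$, hence $M_1$ and $M_2$, are block
diagonal along the connected components of $K$. So only a seed can join two components
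of $K$. By Lemma~\ref{lem_t}, the graph $G[W]$ has thus at most $L\Psi x$ components.
The set $W$ is determined by one node of each component and by a breadth-first search
in $G$, in which one bit tells whether each neighbor of a visited node belongs to $W$.
This uses at most $d|W|$ bits. Next we list the seeds. So far there are at most
$\exp[x(L\Psi\log p+d^L)]$ possibilities.

At each node of $W$, we number the incident edges of $U$ with distinct elements of
$\{1,\ldots,2d\}$. We record these numbers for the edges of $G[W]$ and for the seeds.
For every other edge $bc$, we store at $b$, under the number of this edge, its number
at $c$ together with one of the following.
\begin{itemize}
\item If $bc$ was added while closing, we store the numbers along a path from $b$ to
$c$ made of at most $s$ older edges.
\item If $bc$ was added in step 2, we store the rank of $c$ among the nodes $c'$ for
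which $(b,c')$ was flagged.
\end{itemize}
For every edge $bc$ of $U$ we also store $A_{bc}$, as well as the round and the step at
which it was added. Lastly, we record $T$, the diagonal of $A$, the phase of each
round, and the edges of $G[W]$ which are not in $G_{\Omega'}$. We have $s\leq d^L$ and
$|\log_2T_{bb}|\leq Ld$. Hence there are at most $\exp(d^L|W|)$ possibilities for these
data.

The graph $K$ is now recovered round by round. In step 1, the seeds are known. Among the
other edges of this step, the oldest one not yet recovered has its path made of
recovered edges. So following all the paths which can be followed eventually recovers
all of them. We then know $A_K$, hence $B$, $Q$, $M_1$ and $M_2$, because $R$ is
determined by $\Omega$, $W$ and $T$. This gives the flagged pairs and the edges of
step 2. In the end we know $U$, and therefore $G_{\Omega'}$, which agrees with $G$
outside $W\times W$. \qed

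\subsection{Proofs of Theorem \ref{th_low} and Corollary \ref{cor_flat}}

Fix $a,b>0$ and an integer $1\leq m\leq\sqrt p$. For $S\subset\{2,\ldots,p\}$ of size
$m$, let $v=ae_1+b\mathbf 1_S$ and $\Omega_S=I+vv^T$. The graph of $\Omega_S$ is the
clique on $S\cup\{1\}$, and $\|\bar\Omega_S\|\leq1+\|v\|^2$. The Kullback--Leibler
divergence of $\mathcal N(0,\Omega_S^{-1})$ with respect to $\mathcal N(0,I)$ is
$$\mathcal K=\frac12\Big[\log(1+\|v\|^2)-\frac{\|v\|^2}{1+\|v\|^2}\Big]
\leq\min\Big(\frac{\|v\|^4}4,\ \frac{\log(1+\|v\|^2)}2\Big).$$
By Fano's inequality, identifying $S$ with error probability at most $1/4$ requires
$n\mathcal K+\log2\geq\frac34\log\binom{p-1}m$. Since $p\geq8^4$, this implies
\begin{equation}\label{fano}
n\geq\frac{m\log p}{L\mathcal K}\,.
\end{equation}

Take $a=b=\sqrt{2\kappa}$. All the edges have strength
$2\kappa/(1+2\kappa)\in[\kappa,2\kappa]$. With $m=1$, we have $\Omega_S\in\C$ and
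$\mathcal K\leq4\kappa^2$. With $m=\lfloor(\lambda-2)/(2\kappa)\rfloor\geq\lambda/(8\kappa)$,
we have $1+\|v\|^2\leq\lambda$, so $\Omega_S\in\C$ and $\mathcal K\leq\log\lambda$. The
first part of Theorem~\ref{th_low} follows from (\ref{fano}).

Now take $a=1$, $b=2\kappa$ and
$m=\lfloor(\lambda-2)/(4\kappa^2)\rfloor\geq\lambda/(16\kappa^2)$. Again
$1+\|v\|^2\leq\lambda$, and the edges at node $1$ have strength
$2\kappa/\sqrt{2+8\kappa^2}\geq\kappa$. This proves the second part.

For the lower bound of Corollary~\ref{cor_flat}, we use $a=b=\sqrt{2\kappa}$, first with
$m=1$ and then with $m=D$. In the second case $\mathcal K\leq\log(2+D\kappa)$. For the
upper bound, Gershgorin's theorem shows that the class is contained in
$\C_p(\kappa,\lambda)$ with $\lambda=4+2D\kappa$. Then
$\Psi\leq3\kappa^{-2}+2D/\log(2+D\kappa)$ and $\lambda/\kappa\leq5D/\kappa$, and we apply
Theorem~\ref{th_up} to the family of all graphs. \qed

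\subsection{Lemmas}

\subsubsection{Proof of Lemma \ref{lem_t}}

Call an edge \emph{discordant} if it belongs to exactly one of $G$ and $G_{\Omega'}$.
Restrict $\Omega_{WW}+V$ and $\Omega'_{WW}+V$ to the endpoints of such an edge. One of
the two matrices is diagonal. The other has a correlation coefficient $\rho$ with
$|\rho|\geq\kappa/2$, because $V$ at most doubles its diagonal. The two relative
eigenvalues satisfy $(\mu_1+\mu_2)^2/(\mu_1\mu_2)\geq4/(1-\rho^2)$, so that
$|\log(\mu_1/\mu_2)|\geq\kappa$. The divergence of these $2\times2$ matrices is thus at
least $\kappa^2/L$.

Consider $m$ discordant edges, no two of which share a node or are joined by an edge of
$U$. On their endpoints both matrices are block diagonal, so $t\geq m\kappa^2/L$. Every
node of $W$ belongs to a discordant edge. Choosing one such edge in each component of
$U$ gives the first claim. Moreover, there are at least $|W|/2$ discordant edges, and
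choosing one of them rules out at most $8d^2$. A greedy choice gives
$m\geq|W|/(16d^2)$. The second claim follows since $\kappa^{-2}\leq d$. \qed

\subsubsection{Proof of Lemma \ref{lem_Q}}

We have $\|A_K\|\leq8+4d\leq5d$. By induction, $I\pm A_K\preceq B$ and
$I\preceq B\preceq\beta I$, and $B_{bc}=0$ when $\dist_K(b,c)>\deg P$. The identity
$Q=B^{-1}[I-(I-B/\beta)^\beta]$ gives $B\preceq Q^{-1}\preceq2B$. If $B_-\neq0$, then
$Q\preceq B^{-1}\preceq2B_-^{-1}\preceq4Q_-$. This proves the first point.

The inner product $\langle H_E,H_F\rangle$ is the sum of $A_{bc}A_{b'c'}Q_{bb'}Q_{cc'}$
over $(b,c)\in E$ and $(b',c')\in F$. If a term is non-zero, the two arcs are linked, so
$E=F$. Similarly, a non-zero term in $\langle H_E,Q^{1/2}A_KQ^{1/2}\rangle$ would give an
arc $(b,c)$ with $\dist_K(b,c)\leq2r_0+1$, which is impossible since $K$ is closed. These
arguments use only the support of $Q$, and they apply to $Q_-$ as well.

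Let $O$ be the ball of radius $\deg P$ around $b$ in $K$. Since $K$ is closed,
$(A_K)_{OO}=A_{OO}$, and this matrix is positive definite. Hence
$$P(A_K)_{bb}=P(A_{OO})_{bb}\leq A_{bb}+2\leq10.$$
By induction $B_{bb}\leq20$, so $(Q^{-1})_{bb}\leq40$. For an arc $(b,c)$ of $E$, we get
$$\kappa\leq|A_{bc}|=|e_b^TQ^{-1/2}H_EQ^{-1/2}e_c|\leq40w_E.$$
Finally, $H=Q^{1/2}AQ^{1/2}-Q^{1/2}A_KQ^{1/2}$. The first matrix lies between $0$ and
$6\lambda I$, and the second between $-I$ and $I$. \qed

\subsubsection{Proof of Lemma \ref{lem_tri}}

Order the bundles by increasing weight $w_E$. Let $H_{<E}$ be the sum of the matrices
$H_F$ over the bundles $F$ preceding $E$, and let $H_{\leq E}=H_{<E}+H_E$. By
telescoping,
$$\tr(H^3)=\sum_E\tr\big[H_E(H_{\leq E}^2+H_{\leq E}H_{<E}+H_{<E}^2)\big].$$
Since $\|H\|_F^2=\sum_Ew_E^2$, it is enough to prove that
\begin{equation}\label{tri}
\Big|\sum_{F\in\mathcal F}\sum_{J\in\mathcal J}\tr(H_EH_FH_J^T)\Big|\leq16\,w_E^2\,\gain(E)
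\end{equation}
for any two families $\mathcal F$ and $\mathcal J$ of bundles of weight at most $w_E$.
Here we use that transposing $H_J$ amounts to reversing $J$, which preserves its weight.

We sort the bundles of $K$ into groups. One group consists of the bundles absorbed by
$K+E$. Each other group consists of the bundles contained in one bundle of $K+E$. If
$\tr(H_EH_FH_J^T)=\tr(A_EQA_FQA_J^TQ)$ is non-zero, there are arcs $(b,c)\in E$,
$(c',e)\in F$ and $(b',e')\in J$ such that $\dist_K(b,b')$, $\dist_K(c,c')$ and
$\dist_K(e,e')$ are at most $r_0$. In $K+E$, the nodes $b'$ and $c'$ are then at distance
at most $r$. So $F$ and $J$ belong to the same group.

By the same observation, we may assume that each $F\in\mathcal F$ has a tail within
distance $r_0$ of a head of $E$, and that each $J\in\mathcal J$ has a tail within distance
$r_0$ of a tail of $E$. The two families are then disjoint. Indeed, the tails of a bundle
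are within distance $d^4r$ of each other. A bundle common to both families would give an
arc $(b,c)$ of $E$ with $\dist_K(b,c)\leq2d^4r+2r_0\leq s$, whereas $K$ is closed.

For a non-negative vector $z$, set $\phi(z)=\sum_iz_i-(\sum_iz_i^2)^{1/2}$. This function
is homogeneous and non-decreasing in each coordinate. For a group $C$, let $\phi_C$ be
its value at $(w_F)_{F\in C}$. Since $Q\preceq4Q_-$, we have
$w_F\leq4\|Q_-^{1/2}A_FQ_-^{1/2}\|_F$. Therefore
\begin{equation}\label{gainsum}
\sum_C\phi_C\leq4\,\gain(E).
\end{equation}

Fix a group $C$. Let $x^2$ and $y^2$ be the sums of the squared weights in
$\mathcal F\cap C$ and in $\mathcal J\cap C$. By orthogonality, this group contributes at
most $w_Exy$ to (\ref{tri}). Assume for instance that $x\geq y$, and let $\sigma\geq x$ be
the sum of the weights in $\mathcal F\cap C$. As the two families are disjoint,
$$\phi_C\geq\sigma+y-\sqrt{x^2+y^2}\geq(\sigma-x)+y/2.$$
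If $x\leq2w_E$, then $xy\leq4w_E\phi_C$. If $x>2w_E$, then $\sigma\geq x^2/w_E$ gives
$\sigma-x\geq x^2/(2w_E)$, and $xy\leq2w_E\phi_C$. Summing over the groups and using
(\ref{gainsum}), we obtain (\ref{tri}). \qed

\subsubsection{Proof of Lemma \ref{lem_key}}

Set $\alpha=\|H\|_F^2$ and $\widetilde A=Q^{1/2}AQ^{1/2}$. By Lemma~\ref{lem_Q},
\begin{equation}\label{basic}
0\preceq\widetilde A\preceq I+H\qquad\text{and}\qquad\langle H,\widetilde A\rangle=\alpha.
\end{equation}
The quantities $\langle H,\Pi\rangle$ and $\gamma^{-1}\langle H,\widehat R\rangle$ are the
sums over the arcs of $A_{bc}(M_1)_{bc}$ and of $A_{bc}(M_2)_{bc}$. The flagged arcs
contribute at most $4d^{-4}|W|$, and so do the other arcs. Since $\gamma\leq Ld$,
Lemma~\ref{lem_t} gives
\begin{equation}\label{hint}
|\langle H,\Pi\rangle|\leq Lt/\gamma\qquad\text{and}\qquad|\langle H,\widehat R\rangle|\leq Lt.
\end{equation}
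We write $\widetilde A=\widetilde R^{1/2}(I+Z)\widetilde R^{1/2}$, where $Z$ is symmetric.
The eigenvalues of $I+Z$ are the $\mu_i$ of (\ref{spec}).

\medskip\noindent
{\bf Rank of $\Pi$.} Let $k$ be the number of the $\mu_i$ smaller than $2/\gamma$. Since
$\widetilde R\Pi\succeq\gamma\Pi$,
$$\tr(\Pi\widetilde A)\geq\gamma\,\tr[\Pi(I+Z)]\geq2(\tr\,\Pi-k).$$
On the other hand, (\ref{basic}) and (\ref{hint}) give
$\tr(\Pi\widetilde A)\leq\tr\,\Pi+Lt/\gamma$. With (\ref{spec}), we conclude that
$\tr\,\Pi\leq Lt/\log\gamma$.

\medskip\noindent
{\bf Singular values of $N=\widetilde A-\widehat R$.} Let $Z_0$ be the spectral part of
$Z$ corresponding to the $\mu_i\leq\gamma$. We have
$(I-\Pi)N(I-\Pi)=\widehat R^{1/2}Z\widehat R^{1/2}$. Hence
$N-\widehat R^{1/2}Z_0\widehat R^{1/2}$ has rank at most
$$q=2\,\tr\,\Pi+\#\{i:\ \mu_i>\gamma\}\leq Lt/\log\gamma.$$
Write $\sigma_i(\cdot)$ for the singular values in decreasing order. The Eckart--Young
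theorem and (\ref{spec}) yield
$$\sum_{i>q}\sigma_i(N)^2\leq\gamma^2\|Z_0\|_F^2\leq L\gamma^4t\leq Lgt.$$
Furthermore $-\gamma I\preceq N\preceq I+H$, so that $\sigma_i(N)\leq\gamma+\sigma_i(H)$ for
every $i$.

\medskip\noindent
{\bf Large singular values of $H$.} Since $H\succeq-I$, the cubes of the negative
eigenvalues of $H$ sum to at least $-\alpha$. So the cubes of its positive eigenvalues sum
to at most $(g+1)\alpha\leq2g\alpha$. A singular value larger than $8g$ is a positive
eigenvalue, whence
$$\sum_{\sigma_i(H)>8g}\sigma_i(H)^2\leq\alpha/4.$$

\medskip\noindent
{\bf Conclusion.} By (\ref{basic}), (\ref{hint}) and von Neumann's trace inequality,
\begin{align*}
\alpha&\leq\sum_i\sigma_i(H)\sigma_i(N)+Lt
\leq\sum_{i\leq q}\big[2\sigma_i(H)^2+\gamma^2\big]+L\sqrt{\alpha gt}+Lt\\
&\leq\frac\alpha2+q\,(128g^2+\gamma^2)+L\sqrt{\alpha gt}+Lt.
\end{align*}
It follows that $\alpha\leq Lt(g^2/\log\gamma+g)$. This proves the lemma, since
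$\log\gamma\geq\frac14\log(2g)$ and $g\geq\log(2g)$. \qed

\end{document}
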